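# The Online Proximal Difference-of-convex Algorithm with Distributions that Converge Only on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online stochastic proximal algorithm of Ye, Cui and Wang (2025) for nonsmooth difference-of-convex (DC) losses whose components are Lipschitz in the variable and in the data. Its known guarantee requires growing sample sizes and distributions that converge along a path of finite Wasserstein length. We show that, with proximal parameters $(t+3)\log(t+3)$ and an objective bounded below, every accumulation point is almost surely DC critical for arbitrary sample sizes, provided the running averages of the distributions approach those of such a path at some polynomial rate. The distributions themselves may oscillate forever. A slower rate can be handled with other parameters if it is known in advance. For almost every linear perturbation of the objective, no rate is needed: under an averaging condition on the data, which cannot be weakened, the whole sequence converges to a critical point of the perturbed problem unless its values tend to $-\infty$. Finally, a three-dimensional example shows that, with bounded proximal parameters and no perturbation, no nonsummable bound on the drift per iteration suffices. All guarantees are asymptotic.

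## 1. Introduction

This paper concerns the problem

$$
\underset{x\in C}{\text{minimize}}\quad f(x)\triangleq\underbrace{\mathbb E_{\xi\sim P_\xi}[G(x,\xi)]}_{\triangleq g(x)}-\underbrace{\mathbb E_{\zeta\sim P_\zeta}[H(x,\zeta)]}_{\triangleq h(x)},\tag{1}
$$

where $C\subset\mathbb R^p$ is closed and convex, and $G,H$ are convex but possibly nonsmooth in $x$. The pair $P=(P_\xi,P_\zeta)$ cannot be sampled directly. At time $t$, data come from another pair $P_t$.

The online stochastic proximal DC algorithm (ospDCA) of Ye, Cui and Wang (2025) draws $N_{g,t}$ and $N_{h,t}$ fresh samples, linearizes the sampled concave part, and takes a proximal step with parameter $\mu_t$. Their main result, Theorem 4.10, states that every accumulation point is almost surely DC critical. It assumes that $\mu_t$ stays between two positive constants, that

$$
W_1(P_t,P)\to0,\qquad\sum_tW_1(P_t,P_{t+1})<\infty,\tag{2}
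$$

and that $\sum_t(N_{g,t}^{-\alpha_g}+N_{h,t}^{-\alpha_h})<\infty$ for some $\alpha_g<1/2$ and $\alpha_h<1$.

Condition (2) excludes seasonal data, and even an alternating shift of size $1/t$. We replace it by conditions on averages. Our contributions, all under the Lipschitz hypotheses of Assumption 4.1, are the following.

- **Every problem that is bounded below (Theorem 4.6).** With $\mu_t=(t+3)\log(t+3)$, the same conclusion holds whenever $\frac1n\sum_{t<n}(P_t-Q_t)$ vanishes at a polynomial rate for some sequence $Q_t$ satisfying (2). Neither $Q_t$ nor the exponent has to be known, and one sample per component and iteration is enough. Any prescribed slower rate is covered by another explicit choice of $\mu_t$.

- **Almost every linear perturbation (Theorem 4.8).** For almost every $v$, the iterates for $f-\langle v,\cdot\rangle$ converge to a single critical point or have values tending to $-\infty$. This holds for all $\mu_t$ bounded away from zero with $\sum_t1/\mu_t=\infty$, under an averaging condition that is also necessary for such a guarantee. It covers stationary ergodic data when $\mu_t=t+1$. For constant $\mu_t$, it covers arbitrarily slow weak convergence of $P_t$ with sample sizes growing faster than $\log t$.

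- **A matching obstruction (Theorem 5.2).** For bounded $\mu_t$ and $p=3$, the second half of (2) cannot be replaced by any nonsummable bound on the increments. The algorithm can fail even when $W_1(P_t,P)=O(1/t)$ and there is no sampling error.

Theorem 4.6 covers every drift allowed by (2), but it uses unbounded proximal parameters, so it does not reproduce the earlier statement for bounded ones. Theorem 5.2 shows that this change is forced. Our main tool is a pathwise descent inequality for blocks of iterations (Lemma 4.3), whose constant is independent of the dimension.

### 1.1. Related Literature

**Stochastic and online DC optimization.** Le Thi et al. (2022) treat two nonsmooth components by retaining past samples. Le Thi et al. (2024) discard old samples and increase the batch size. Ye et al. (2025), the closest work to ours, add drift and arbitrary subgradient selection. Small batches from a fixed distribution can be handled by other algorithms, using Moreau envelopes (Hu et al., 2024) or momentum with a smooth concave part (Chayti and Jaggi, 2025). Ji et al. (2026) bound local regret for changing DC compositions whose concave part is differentiable.

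**Stochastic approximation.** Our averaging condition is that of Kushner and Clark (1978), applied to empirical measures. Its necessity for classical stochastic approximation is due to Wang et al. (1996). Duchi et al. (2012) study convex optimization with ergodic data. Nonsmooth analyses through differential inclusions (Benaïm et al., 2005; Davis et al., 2020) use bounded iterates and a Sard-type condition. Theorems 4.6 and 4.8 assume neither, although the proof of the latter borrows the level-crossing argument of that literature.

**Generic critical points.** Generic finiteness of critical points is known for semialgebraic functions (Drusvyatskiy et al., 2016). For DC functions, the relevant size estimates go back to Ewald, Larman and Rogers (1970) and were sharpened by Fu, Pokorný and Rataj (2017). Theorem 3.1 is a variant of those estimates, and its proof adapts their cap-covering method.

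## 2. Preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball and $\mathcal N_C$ the normal cone of $C$. A point $x\in C$ is *DC critical* if $0\in\partial g(x)-\partial h(x)+\mathcal N_C(x)$. This is the property established in the proof of Ye et al. (2025).

For a finite convex function $\phi$ and $\eta\ge0$, set
$$
\partial_\eta\phi(x)=\{a:\ \phi(x+u)\ge\phi(x)+\langle a,u\rangle-\eta\ \text{ for all }u\}.
$$
We use the following standard facts (Hiriart-Urruty and Lemaréchal, 1993). If $\phi$ is $L$-Lipschitz, then $\partial_\eta\phi(x)\subset L\mathbb B$. At $x\in C$, the subdifferential of $\operatorname{dist}(\cdot,C)$ is $\mathcal N_C(x)\cap\mathbb B$. Finally,
$$
\partial_\eta\phi_1+\partial_{\eta'}\phi_2\subset\partial_{\eta+\eta'}(\phi_1+\phi_2),\qquad
\partial_\eta(\phi_1+\phi_2)\subset\partial_\eta\phi_1+\partial_\eta\phi_2.\tag{3}
$$

For Lipschitz convex functions $\phi,h$, define
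$$
X_\eta(\phi,h)=\{x:\ \|a-b\|\le\eta\ \text{ for some }a\in\partial_\eta\phi(x),\ b\in\partial_\eta h(x)\}.
$$
These sets increase with $\eta$. Passing to the limit in the defining inequalities gives
$$
x_j\in X_{\eta_j}(\phi,h),\quad \eta_j\to0,\quad x_j\to x\quad\Longrightarrow\quad x\in X_0(\phi,h).\tag{4}
$$

The data space $\Omega$ is a separable metric space, and all distributions have finite first moments. We write $W_1$ for the Wasserstein-1 distance, $\nu\chi=\int\chi\,d\nu$, and
$$
\|\nu\|_{BL}=\sup\{\nu\chi:\ |\chi|\le1,\ \operatorname{Lip}\chi\le1\}.
$$
The distance induced by this norm is at most $W_1$ and metrizes weak convergence of probability measures (Dudley, 2002, Theorem 11.3.3). For pairs of measures, both quantities are summed over the two components.

## 3. Critical Points under Linear Perturbations

The critical values of a DC function can fill an interval. The following result shows that almost every linear perturbation removes this behavior and prevents nearly critical points from escaping to infinity. All proofs are in the appendices.

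**Theorem 3.1.** *Let $\phi,h:\mathbb R^p\to\mathbb R$ be convex and Lipschitz, and put $h^v=h+\langle v,\cdot\rangle$. For Lebesgue-almost every $v$, the set $X_0(\phi,h^v)$ is finite, and $X_\eta(\phi,h^v)$ is bounded for some $\eta>0$.*

## 4. The Algorithm and Convergence

**Assumption 4.1.** (Functions) The set $C$ is nonempty, closed and convex. On an open convex set $U\supset C$, all functions $G(\cdot,\xi)$ and $H(\cdot,\zeta)$ are convex and $L$-Lipschitz. For $x\in U$, the functions $G(x,\cdot)$ and $H(x,\cdot)$ are $M$-Lipschitz.

These are the Lipschitz hypotheses of Ye et al. (2025), stated on a neighborhood of $C$ so that they control subgradients at boundary points. We take $U=\mathbb R^p$ without loss of generality. Indeed, $\inf_{u\in U}\{G(u,\xi)+L\|x-u\|\}$ is a convex extension of $G$ with the same two constants, and likewise for $H$.

**Assumption 4.2.** (Parameters) $\mu_t\ge1$ for all $t$, and $\sum_t1/\mu_t=\infty$.

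Any positive lower bound on $\mu_t$ can be normalized to one by scaling $G$, $H$ and $\mu_t$ together.

### 4.1. The Algorithmic Framework

---

**Algorithm 1** ospDCA (Ye et al., 2025)

Choose $x_0\in C$. For $t=0,1,\dots$:

1. Receive two nonempty batches with empirical measures $\hat P_t=(\hat P_{\xi,t},\hat P_{\zeta,t})$. Let $\bar g_t$ and $\bar h_t$ be the batch averages of $G$ and $H$.
2. Select any $\bar y_t\in\partial\bar h_t(x_t)$.
3. Set $x_{t+1}=\operatorname{argmin}_{x\in C}\{\bar g_t(x)-\langle\bar y_t,x\rangle+\frac{\mu_t}2\|x-x_t\|^2\}$.

---

Statements that do not mention probability hold for every run, however the batches were produced.

In the *sampling model*, $\mu_t$ is deterministic and there is a filtration $(\mathcal F_t)$ with the following properties. The iterate $x_t$, the pair $P_t$, the current batch sizes and all earlier batches are $\mathcal F_t$-measurable. Given $\mathcal F_t$, each current batch is i.i.d. from its component of $P_t$. We let $N_t\ge1$ be a deterministic lower bound on both batch sizes.

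Put $\gamma_t=1/\mu_t$ and $\Gamma(I)=\sum_{t\in I}\gamma_t$. Divide the iterations into *periods* $I_k=[n_k,n_{k+1})$, where $n_0=0$ and $n_{k+1}$ is the first index for which $\Gamma(I_k)\ge1$. Thus $1\le\Gamma(I_k)<2$. Define
$$
z_k=x_{n_k},\qquad D_k=\max_{n_k\le t\le n_{k+1}}\|x_t-z_k\|.
$$

A *trend* is a sequence $Q_t$ of pairs of distributions satisfying (2) in place of $P_t$. The constant sequence $Q_t=P$ is one example. Given a trend, let $g_t,h_t$ be the expectations of $G,H$ under $Q_t$, and set
$$
f_t=g_t-h_t,\qquad V(I)=M\sum_{t\in I}W_1(Q_t,Q_{t+1}).
$$
Writing $\psi[x,u]=\psi(x+u)-\psi(x)$, define the *discrepancy*
$$
\Delta_k=\sup\Big\{\Big|\sum_{t\in I}\gamma_t(\bar g_t-g_t)[x,u]\Big|+\Big|\sum_{t\in I}\gamma_t(\bar h_t-h_t)[x,u]\Big|\Big\}.
$$
The supremum is over $\|x-z_k\|\le4L$, $\|u\|\le1$ and $I\subset I_k$. Here and below, $I$ ranges over intervals of integers. Errors at different times may cancel in these sums. The increments of $G$ and $H$ are bounded by $L$ and are $2M$-Lipschitz in the data, so
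$$
\Delta_k\le\max(L,2M)\,\max_{I\subset I_k}\Big\|\sum_{t\in I}\gamma_t(\hat P_t-Q_t)\Big\|_{BL}.\tag{5}
$$

### 4.2. Convergence Analysis

An individual step may increase $f$, since its batch need not resemble $P$. A whole period, however, behaves almost like one exact step. Define $\varrho(\Delta)=[\log(e+1/\Delta)]^{-1/4}$, with $\varrho(0)=0$.

**Lemma 4.3.** (Descent over a Period) *Under Assumptions 4.1 and 4.2, for every trend and every $k$,*
$$
f_{n_{k+1}}(z_{k+1})\le f_{n_k}(z_k)-\tfrac12D_k^2+V(I_k)+c\,\varrho(\Delta_k),
$$
*where $c$ depends only on $L$.*

This is a quantitative counterpart of the chain rule for convex functions along absolutely continuous curves (Brézis, 1973). Its proof cuts the path into nearly straight pieces by an energy-increment argument of the kind used in regularity lemmas.

Let $\phi=g+4L\operatorname{dist}(\cdot,C)$. The normal vector at a DC critical point has norm at most $2L$, so the DC critical points are exactly the points of $C\cap X_0(\phi,h)$.

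**Lemma 4.4.** *Under Assumptions 4.1 and 4.2, for every trend we have $z_k\in X_{\eta_k}(\phi,h)$, where*
$$
\eta_k=(20L+1)D_k+2\Delta_k+4M\max_{t\in I_k}W_1(Q_t,P).
$$

The two lemmas give a pathwise criterion.

**Proposition 4.5.** *Let Assumptions 4.1 and 4.2 hold, and let $f$ be bounded below on $C$. If $\sum_k\varrho(\Delta_k)<\infty$ for some trend, then $f(x_t)$ converges and every accumulation point of $\{x_t\}$ is DC critical.*

The sum is over periods, whose lengths are controlled by $\mu_t$. This leads to our first main result.

**Theorem 4.6.** *Let Assumption 4.1 hold, let $f$ be bounded below on $C$, and consider the sampling model with arbitrary batch sizes. Let $\omega_n\downarrow0$ be deterministic. Suppose that, almost surely, some trend satisfies*
$$
\Big\|\frac1n\sum_{t<n}(P_t-Q_t)\Big\|_{BL}=O(\omega_n).\tag{6}
$$
*Choose the proximal parameters in either of the following ways.*

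*(a) If $\omega_n=n^{-\beta}$ for some $\beta>0$, take $\mu_t=(t+3)\log(t+3)$.*

*(b) For general $\omega_n$, choose integers $0=T_0<T_1<\cdots$ such that $T_j\ge2T_{j-1}$ and $\omega_{T_j}+T_j^{-1/4}\le\exp(-j^5)$ for $j\ge1$. Take $\mu_t=T_j$ for $T_{j-1}\le t<T_j$.*

*Then, almost surely, $f(x_t)$ converges and every accumulation point of $\{x_t\}$ is a DC critical point of (1).*

**Remark 1.** Under (2), the choice $Q_t=P_t$ makes the left side of (6) zero. Part (a) also covers $W_1(P_t,P)=O(t^{-\beta})$ for any $\beta>0$, and every periodic sequence $P_t$ with mean $P$. Since $\sum_{t<n}\gamma_t$ grows only like $\log\log n$ in (a), the theorem makes no claim of fast convergence.

We next drop the rate and allow all parameters satisfying Assumption 4.2, including constant ones.

**Condition 4.7.** (Averaging) For both components and every bounded Lipschitz function $\chi:\Omega\to\mathbb R$,
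$$
\max_{I\subset I_k}\Big|\sum_{t\in I}\gamma_t(\hat P_t-P)\chi\Big|\to0\qquad\text{as }k\to\infty.
$$

The *problem perturbed by $v$* is (1) with $H$ replaced by $H+\langle v,\cdot\rangle$. Its objective is $f^v=f-\langle v,\cdot\rangle$.

**Theorem 4.8.** *(a) Under Assumption 4.1, there is a Lebesgue-null set $Z\subset\mathbb R^p$, depending only on problem (1), with the following property. For $v\notin Z$, every run on the problem perturbed by $v$ that satisfies Assumption 4.2 and Condition 4.7 either converges to a DC critical point of $f^v$ or has $f^v(x_t)\to-\infty$. In particular, it converges if $C$ is compact.*

*(b) Fix $P$, a sequence of batches, and parameters satisfying Assumption 4.2. If Condition 4.7 fails, there is a problem satisfying Assumption 4.1 with $C=[-3,3]$ such that, for every $|v|\le1$, the run from $x_0=0$ on the problem perturbed by $v$ has a noncritical accumulation point.*

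**Corollary 4.9.** *Under Assumption 4.2, Condition 4.7 holds in each of the following cases.*

*(a) It holds if $\mu_t=t+1$ and $\frac1n\sum_{t<n}\hat P_t\to P$ weakly. This is almost surely the case for single samples from stationary ergodic streams with marginals $P$, even if the samples are altered arbitrarily on a set of iterations of density zero.*

*(b) It holds almost surely in the sampling model if $P_t\to P$ weakly almost surely and $\sum_t\exp(-a\mu_tN_t)<\infty$ for every $a>0$. The last requirement is met when $\mu_tN_t/\log t\to\infty$.*

**Remark 2.** Suppose $C$ is compact, and draw $v$ once, uniformly from $\epsilon\mathbb B$. Under the hypotheses of Theorem 4.8(a), the perturbed run converges almost surely to a point $x$ with $\operatorname{dist}(0,\partial g(x)-\partial h(x)+\mathcal N_C(x))\le\epsilon$.

## 5. The Role of the Dimension and the Proximal Parameter

In low dimensions, bounded runs need neither a rate nor a perturbation.

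**Proposition 5.1.** *Let $p\le2$, and let Assumptions 4.1 and 4.2 and Condition 4.7 hold. If $\{x_t\}$ is bounded, all its accumulation points are DC critical.*

This rests on a planar Morse–Sard property, in the spirit of Pavlica and Zajíček (2006). The statement fails in dimension three.

**Theorem 5.2.** *For every $\hat\mu\ge1$, there are a problem satisfying Assumption 4.1, with $p=3$, $\Omega=[0,1]$ and $C$ compact, a starting point, and a subgradient rule with the following property. For every sequence $b_t\ge0$ with $\sum_tb_t=\infty$, there are point masses $P_t$ satisfying*
$$
W_1(P_t,P)\to0,\qquad W_1(P_t,P_{t+1})\le b_t,
$$
*for which Algorithm 1 has a noncritical accumulation point, whatever the batch sizes and the parameters $\mu_t\in[1,\hat\mu]$. For $b_t\equiv1$, one can also arrange $W_1(P_t,P)=O(1/t)$.*

In this example $H$ is a maximum of affine functions, and the rule selects the gradient of any active piece. The construction combines an arc of critical points with nonconstant values (Whitney, 1935; see Hurley, 1995, for its dynamical consequences) with the idea of a flashing ratchet (see Reimann, 2002). Small changes in the distribution repeatedly carry the iterate up the arc.

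## 6. An Application: Online Sparse Robust Regression

Ye et al. (2025) consider absolute-loss regression with a capped-$\ell_1$ penalty. Features $a$ are uniform on $[-1,1]^p$, and the label at time $t$ is $\langle a,\beta_{\rm opt}+\delta_t\rangle$ plus independent Gaussian noise. Their experiments use shifts $\delta_t$ proportional to $(-1)^tt^{-2}$.

On a compact feasible set, Assumption 4.1 holds. If $P$ is the unshifted distribution, coupling the features and the noise gives $W_1(P_t,P)\le\|\delta_t\|_1$. Theorem 4.6(a) therefore applies, with one observation per iteration, to every polynomially decaying shift. It also applies to periodic shifts of any amplitude, with $P$ the mixture over one cycle.

## 7. Conclusion

With suitably growing proximal parameters, ospDCA needs only quantitative control of the running averages of its data distributions. For almost every linear perturbation, Condition 4.7 suffices and gives convergence of the whole sequence when the perturbed objective is bounded below. With bounded parameters and no perturbation, the summable bound on the drift cannot be relaxed in dimension three. We have not determined the best modulus in Lemma 4.3. Improving it would allow smaller proximal parameters in Theorem 4.6.

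## A. Critical Points under Linear Perturbations

### A.1. Proof of Theorem 3.1

We use Minkowski's classical inclusion $-(S-o)\subset p(S-o)$ for a convex body $S\subset\mathbb R^p$ with centroid $o$. It implies $\operatorname{vol}(S-S)\le(p+1)^p\operatorname{vol}S$. It also implies that an affine function $\alpha\ge0$ on $S$ satisfies $\alpha\le(p+1)\alpha(o)$ on $S$.

*Step 1: finiteness in a ball.* Fix a closed ball $Y$ and $\eta\in(0,1]$. Put $\psi=\phi+h+\frac12\|\cdot\|^2$ and $S_x=\partial_\eta\psi(x)$. Let $S_x'$ be $S_x$ shrunk by the factor $1/2$ about its centroid.

All $S_x$ with $x\in Y$ lie in a ball $Y'$ independent of $\eta$. By (3), each contains a ball of radius $\sqrt{2\eta}$. Hence there is a finite maximal family of points $x_i\in Y$ for which the sets $S'_{x_i}$ are pairwise disjoint, and
$$
\sum_i\operatorname{vol}S_{x_i}\le2^p\operatorname{vol}Y'.
$$

Given $x\in Y$, maximality provides $i$ and $y_0\in S_x'\cap S_{x_i}'$. The affine function
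$$
\alpha(y)=\psi(x_i)-\psi(x)-\langle y,x_i-x\rangle+\eta
$$
is nonnegative on $S_x$, and $\alpha(y_0)\le2\eta$ because $y_0\in S_{x_i}$. The point $y_0$ is midway between the centroid of $S_x$ and a point of $S_x$, so $\alpha$ is at most $4\eta$ at that centroid. Thus $\alpha\le q\eta$ on $S_x$, where $q=4(p+1)$.

Suppose also that $x\in X_0(\phi,h^v)$, so that $v=a-b$ with $a\in\partial\phi(x)$ and $b\in\partial h(x)$. Evaluating $\alpha$ at $a+b+x\in S_x$ gives
$$
[\phi(x_i)-\phi(x)-\langle a,x_i-x\rangle]+[h(x_i)-h(x)-\langle b,x_i-x\rangle]+\tfrac12\|x_i-x\|^2\le q\eta.
$$
All three terms are nonnegative. Therefore
$$
a\in A_i\triangleq\partial_{q\eta}\phi(x_i),\qquad b\in A_i'\triangleq\partial_{q\eta}h(x_i),\qquad\|x-x_i\|\le\sqrt{2q\eta}.
$$
Consequently $Y\cap X_0(\phi,h^v)$ is covered by $m_\eta(v)=\#\{i:v\in A_i-A_i'\}$ balls of radius $\sqrt{2q\eta}$.

By (3), $A_i+A_i'+x_i\subset R_i\triangleq\partial_{2q\eta}\psi(x_i)$, so $A_i-A_i'$ lies in a translate of $R_i-R_i$. Shrinking $R_i$ by the factor $1/(2q)$ about a point of $\partial\psi(x_i)$ maps it into $S_{x_i}$. It follows that
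$$
\int m_\eta(v)\,dv\le(p+1)^p(2q)^p\,2^p\operatorname{vol}Y'.
$$
Fatou's lemma gives $\liminf_jm_{1/j}(v)<\infty$ for almost every $v$. Since the radii tend to zero, $Y\cap X_0(\phi,h^v)$ is finite for such $v$. A countable union of null sets handles all balls at once.

*Step 2: behavior at infinity.* The recession functions $\phi^\infty(u)=\lim_{s\to\infty}\phi(su)/s$ and $h^\infty$ are convex, Lipschitz and positively homogeneous. Suppose that $X_\eta(\phi,h^v)$ is unbounded for every $\eta>0$. Then there are $\eta_j\to0$, $\|x_j\|\to\infty$, $a_j\in\partial_{\eta_j}\phi(x_j)$ and $b_j\in\partial_{\eta_j}h(x_j)$ with $a_j-b_j\to v$. Along a subsequence, $a_j\to a$, $b_j\to b$ and $x_j/\|x_j\|\to u$.

Apply the inequality defining $a_j$ at the point $\|x_j\|z$ and divide by $\|x_j\|$. In the limit,
$$
\phi^\infty(z)\ge\phi^\infty(u)+\langle a,z-u\rangle\qquad\text{for all }z.
$$
Thus $a\in\partial\phi^\infty(u)$, and similarly $b\in\partial h^\infty(u)$. By homogeneity, $v\in\partial\phi^\infty(su)-\partial h^\infty(su)$ for every $s>0$. Step 1, applied to $(\phi^\infty,h^\infty)$, confines such $v$ to a null set.

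For almost every $v$, some $X_\eta(\phi,h^v)$ is therefore bounded. It contains $X_0(\phi,h^v)$, which is then finite by Step 1. $\square$

## B. Convergence Analysis

The optimality condition of the subproblem is
$$
\bar y_t+\mu_t(x_t-x_{t+1})\in\partial\bar g_t(x_{t+1})+\mathcal N_C(x_{t+1}).
$$
Pairing it with $x_t-x_{t+1}$ gives $\mu_t\|x_t-x_{t+1}\|\le2L$, so the normal component has norm at most $4L$. Put $\bar\phi_t=\bar g_t+4L\operatorname{dist}(\cdot,C)$ and $\phi_t=g_t+4L\operatorname{dist}(\cdot,C)$. Then
$$
x_t-x_{t+1}=\gamma_t(a_t-\bar y_t),\qquad a_t\in\partial\bar\phi_t(x_{t+1}),\qquad\|x_t-x_{t+1}\|\le2L\gamma_t.\tag{7}
$$
In particular, $D_k\le4L$.

### B.1. Proof of Lemma 4.3

In this proof, constants in $O(\cdot)$ depend only on $L$. If $\Delta_k>1/e$, the claim follows from $D_k\le4L$ and Lipschitz continuity, for large enough $c$. Otherwise, fix a positive $\Delta\in[\Delta_k,1/e]$.

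For a nonempty interval $B=[n,m)\subset I_k$, define
$$
w=\frac{x_n-x_m}{\Gamma(B)},\qquad\ell(\tau)=x_n-\tau w,\qquad\tau_t=\Gamma([n,t)),
$$
$$
\mathcal E(B)=\frac{\|x_n-x_m\|^2}{\Gamma(B)},\qquad\delta(B)=\max_{n\le t\le m}\|x_t-\ell(\tau_t)\|.
$$

*Step 1: descent on a nearly straight piece.* We claim that
$$
\mathcal E(B)\le f_n(x_n)-f_m(x_m)+V(B)+O\big(\sqrt{\Gamma(B)\delta(B)}+\Delta^{1/4}\big).\tag{8}
$$
Let $0<s\le1/(2L)$, so that $\|sw\|\le1$. By (7), $\mathcal E(B)=\sum_{t\in B}\gamma_t\langle a_t-\bar y_t,w\rangle$. The subgradient inequalities give
$$
s\,\mathcal E(B)\le\sum_{t\in B}\gamma_t\,\bar\phi_t[x_{t+1},sw]+\sum_{t\in B}\gamma_t\,\bar h_t[x_t,-sw].\tag{9}
$$

To replace $\bar\phi_t$ by $\phi_t$, group the indices by the value of $\lfloor\tau_{t+1}/\sqrt\Delta\rfloor$. There are at most $3/\sqrt\Delta$ groups, each an interval. Within a group, the points $x_{t+1}$ are within $2L\sqrt\Delta$ of each other. The function $(\bar\phi_t-\phi_t)[\cdot,sw]=(\bar g_t-g_t)[\cdot,sw]$ is $4L$-Lipschitz. Freezing its argument at one iterate per group therefore costs $O(\sqrt\Delta)$ in total, after which each group contributes at most $\Delta$. The replacement thus costs $O(\sqrt\Delta)$. The same argument, grouping by $\lfloor\tau_t/\sqrt\Delta\rfloor$, replaces $\bar h_t$ by $h_t$.

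Next replace each $x_t$ in (9) by $\ell(\tau_t)$, at a cost of $O(\Gamma(B)\delta(B))$. Define the differentiable convex functions
$$
\Phi_t(\tau)=\frac1s\int_{\tau-s}^{\tau}\phi_t(\ell(r))\,dr,\qquad
\Psi_t(\tau)=\frac1s\int_\tau^{\tau+s}h_t(\ell(r))\,dr.
$$
By convexity,
$$
\begin{aligned}
\gamma_t\,\phi_t[\ell(\tau_{t+1}),sw]&=-s\gamma_t\Phi_t'(\tau_{t+1})\le s\,[\Phi_t(\tau_t)-\Phi_t(\tau_{t+1})],\\
\gamma_t\,h_t[\ell(\tau_t),-sw]&=s\gamma_t\Psi_t'(\tau_t)\le s\,[\Psi_t(\tau_{t+1})-\Psi_t(\tau_t)].
\end{aligned}
$$
Put $\Theta_t=\Phi_t-\Psi_t$. Since $|\Theta_{t+1}-\Theta_t|\le MW_1(Q_t,Q_{t+1})$ everywhere, the right sides sum to at most
$$
s\,[\Theta_n(0)-\Theta_m(\tau_m)+V(B)]=s\,[f_n(x_n)-f_m(x_m)+V(B)+O(s)].
$$
The equality uses that $\ell(0)=x_n$ and $\ell(\tau_m)=x_m$ lie in $C$. Dividing by $s$,
$$
\mathcal E(B)\le f_n(x_n)-f_m(x_m)+V(B)+O\Big(s+\frac{\Gamma(B)\delta(B)+\sqrt\Delta}{s}\Big).
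$$
The last numerator is at most $16L+1$. Taking $s$ to be its square root divided by $2L\sqrt{16L+1}$ proves (8).

*Step 2: choosing the pieces.* Let $I=[n,m)\subset I_k$ be nonempty, and set $\theta=64L^2/\log(1/\Delta)$. Among partitions $\Pi$ of $I$ into intervals, choose one maximizing
$$
\sum_{B\in\Pi}\mathcal E(B)-\theta\log|\Pi|.
$$
By (7), the sum is at most $8L^2$. Comparison with the trivial partition gives
$$
\mathcal E(I)\le\sum_{B\in\Pi}\mathcal E(B),\qquad|\Pi|\le e^{8L^2/\theta}=\Delta^{-1/8}.
$$
Splitting a block $B$ at an interior index $t$ into $B_1$ and $B_2$ increases the sum by
$$
\|x_t-\ell(\tau_t)\|^2\Big(\frac1{\Gamma(B_1)}+\frac1{\Gamma(B_2)}\Big)\ge\frac{4\|x_t-\ell(\tau_t)\|^2}{\Gamma(B)},
$$
where $\ell$ and $\tau_t$ refer to $B$. It increases the penalty by at most $\theta/|\Pi|$. Maximality therefore gives $\delta(B)^2\le\theta\,\Gamma(B)/(4|\Pi|)$. Two applications of Cauchy–Schwarz yield
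$$
\sum_B\delta(B)\le\sqrt\theta,\qquad\sum_B\sqrt{\Gamma(B)\delta(B)}\le\sqrt2\,\theta^{1/4}.
$$
Summing (8) over $\Pi$, and using $\theta^{1/4}+\Delta^{1/8}=O(\varrho(\Delta))$, we obtain
$$
\mathcal E(I)\le f_n(x_n)-f_m(x_m)+V(I)+O(\varrho(\Delta)).\tag{10}
$$

*Step 3: the whole period.* Choose $t_*\in(n_k,n_{k+1}]$ attaining $D_k$. Apply (10) to $[n_k,t_*)$, where $\mathcal E\ge D_k^2/2$, and to $[t_*,n_{k+1})$ if it is nonempty. Add the inequalities and let $\Delta\downarrow\Delta_k$. $\square$

### B.2. Proof of Lemma 4.4

Let $a$ and $b$ be the averages of $a_t$ and $\bar y_t$ over $I_k$ with weights $\gamma_t/\Gamma(I_k)$. By (7), $\|a-b\|\le D_k$. For $\|u\|\le1$,
$$
\langle a_t,u\rangle\le\bar\phi_t[x_{t+1},u]\le\bar\phi_t[z_k,u]+10LD_k.
$$
Averaging gives $\langle a,u\rangle\le\phi[z_k,u]+\epsilon$, where
$$
\epsilon=10LD_k+\Delta_k+2M\max_{t\in I_k}W_1(Q_t,P).
$$
For $\|u\|>1$, apply this to $u/\|u\|$ and use convexity to get $\langle a,u\rangle\le\phi[z_k,u]+\epsilon\|u\|$. By (3),
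$$
a\in\partial_\epsilon\big(\phi+\epsilon\|\cdot-z_k\|\big)(z_k)\subset\partial_\epsilon\phi(z_k)+\epsilon\mathbb B.
$$
Likewise, $b\in\partial_\epsilon h(z_k)+\epsilon\mathbb B$. Hence $z_k\in X_{D_k+2\epsilon}(\phi,h)$. $\square$

### B.3. Proof of Proposition 4.5

Since $|f_t-f|\le MW_1(Q_t,P)\to0$, the sequence $f_{n_k}(z_k)$ is bounded below. The error terms in Lemma 4.3 are summable, so this sequence converges and $\sum_kD_k^2<\infty$. Thus $f(x_t)$ converges, and $\{x_t\}$ and $\{z_k\}$ have the same accumulation points. Also $\Delta_k\to0$, so $\eta_k\to0$ in Lemma 4.4. The conclusion follows from (4). $\square$

### B.4. Proof of Theorem 4.6

We first record two estimates. Suppose $\mu_t$ is nondecreasing with $\mu_t\ge t+1$, and let $S_n=\sum_{t<n}\nu_t$ in a normed space. Summation by parts gives
$$
\sum_{t=n}^{m-1}\gamma_t\nu_t=\gamma_{m-1}S_m-\gamma_nS_n+\sum_{t=n+1}^{m-1}(\gamma_{t-1}-\gamma_t)S_t.
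$$
For $[n,m)\subset I_k$,
$$
m\gamma_{m-1}+n\gamma_n+\sum_{t=n+1}^{m-1}(\gamma_{t-1}-\gamma_t)\,t=\Gamma([n,m))+2n\gamma_n\le4.
$$
Hence, for $k\ge1$,
$$
\max_{I\subset I_k}\Big\|\sum_{t\in I}\gamma_t\nu_t\Big\|\le4\sup_{n\ge n_k}\frac{\|S_n\|}{n}.\tag{11}
$$

Next consider the sampling model, with any parameters satisfying Assumption 4.2. Let $m_k=\min_{t\in I_k}\mu_tN_t$, and let $|\chi|\le1$ be determined at time $n_k$. For either component, the terms $\gamma_t(\hat P_t-P_t)\chi$, $t\in I_k$, are martingale differences. By Hoeffding's lemma, they are conditionally sub-Gaussian with variance proxies $\gamma_t^2/N_t$, whose sum is at most $2/m_k$. A sum over an interval is a difference of two partial sums, so the maximal Azuma–Hoeffding inequality gives
$$
\mathbb P\Big(\max_{I\subset I_k}\Big|\sum_{t\in I}\gamma_t(\hat P_t-P_t)\chi\Big|>2\epsilon\ \Big|\ \mathcal F_{n_k}\Big)\le2e^{-\epsilon^2m_k/4}.\tag{12}
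$$

Both schedules in the theorem are nondecreasing and satisfy $\mu_t\ge t+1$ and Assumption 4.2. For (b), note that each stage $[T_{j-1},T_j)$ has weight $\Gamma$ between $1/2$ and $1$.

Split $\hat P_t-Q_t=(\hat P_t-P_t)+(P_t-Q_t)$ in the definition of $\Delta_k$. As in (5), the second part contributes $O(\omega_{n_k})$, by (6) and (11).

For the first part, put $\epsilon=n_k^{-1/4}$. Take an $\epsilon$-net, of size $O(\epsilon^{-2p})$, of the pairs $(x,u)$ with $\|x-z_k\|\le4L$ and $\|u\|\le1$. Apply (12) to the corresponding increments of $G/L$ and $H/L$. These increments are Lipschitz in $(x,u)$, uniformly in the data, and $m_k\ge n_k$. The first part is therefore $O(n_k^{-1/4})$ except with probability $O(n_k^{p/2}e^{-\sqrt{n_k}/4})$. By Borel–Cantelli, almost surely
$$
\Delta_k=O(\omega_{n_k}+n_k^{-1/4}).
$$

In case (a), $k\le\sum_{t<n_k}\gamma_t\le1+\log\log(n_k+2)$, so $\varrho(\Delta_k)=O(e^{-k/4})$. In case (b), $\sum_{t<T_k}\gamma_t\le k$ implies $n_k\ge T_k$, so $\varrho(\Delta_k)=O(k^{-5/4})$. Proposition 4.5 applies in both cases. $\square$

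### B.5. Proof of Theorem 4.8

On a separable metric space, some countable family of bounded Lipschitz functions determines weak convergence. If Condition 4.7 holds for such a family, then
$$
\max_{I\subset I_k}\Big\|\sum_{t\in I}\gamma_t(\hat P_t-P)\Big\|_{BL}\to0.\tag{13}
$$
Otherwise the norm would stay above a positive constant along intervals from later and later periods. Their weights $\Gamma(I)$ would be bounded away from zero. The probability measures $\Gamma(I)^{-1}\sum_{t\in I}\gamma_t\hat P_t$ would then converge weakly to $P$ but not in $\|\cdot\|_{BL}$, which is impossible.

**Lemma B.1.** *Let Assumptions 4.1 and 4.2 and Condition 4.7 hold. Suppose that the set of values of $f$ at DC critical points has empty interior, and that every subsequence of $\{z_k\}$ along which $D_k\to0$ is bounded. Then either $f(x_t)\to-\infty$, or $D_k\to0$ and $\{x_t\}$ is bounded with only DC critical accumulation points.*

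*Proof.* Use the trend $Q_t=P$. By (5) and (13), $\Delta_k\to0$, so Lemma 4.3 gives
$$
f(z_{k+1})\le f(z_k)-\tfrac12D_k^2+o(1).\tag{14}
$$
If $\liminf f(z_k)<\limsup f(z_k)$, choose a noncritical value $\alpha$ strictly between them. Infinitely many $k$ satisfy $f(z_k)\le\alpha<f(z_{k+1})$. Along these indices, (14) gives $D_k\to0$ and $f(z_k)\to\alpha$. This subsequence is bounded, and its accumulation points are critical by Lemma 4.4 and (4). This contradicts the choice of $\alpha$.

Thus $f(z_k)$ has a limit in $[-\infty,\infty]$. If $\liminf D_k>0$, then (14) gives $f(z_k)\to-\infty$, and hence $f(x_t)\to-\infty$ because $D_k\le4L$. Otherwise $\{z_k\}$ has a bounded subsequence, so the limit is finite and (14) forces $D_k\to0$. Boundedness follows from the hypothesis, and criticality from Lemma 4.4 and (4). $\square$

*Proof of (a).* For an integer $R\ge1$ and $\|v\|\le R$, the perturbed problem satisfies Assumption 4.1 with $L+R$ in place of $L$. Apply Theorem 3.1 to $g+4(L+R)\operatorname{dist}(\cdot,C)$ and $h$. Let $Z$ be the union over $R$ of the exceptional sets.

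For $v\notin Z$, the perturbed problem has finitely many critical points. By Lemma 4.4 with $Q_t=P$, a subsequence of $\{z_k\}$ along which $D_k\to0$ eventually lies in a bounded set $X_\eta$. Lemma B.1 therefore applies. In its second alternative, $\{z_k\}$ is bounded, has vanishing increments and has finitely many accumulation points, so it converges. Since $D_k\to0$, so does $\{x_t\}$.

*Proof of (b).* Suppose Condition 4.7 fails for a Lipschitz function $\chi$ with $|\chi|\le1$. If it fails in the first component, take $G=x^2/2-\chi(\xi)x$ and $H=0$. Otherwise take $G=x^2/2$ and $H=\chi(\zeta)x$. Let $U=(-4,4)$.

The only critical point of the perturbed problem is $x^*=P\chi+v$. The iterates stay in $[-2,2]$ and satisfy $x_{t+1}-x_t=\gamma_t(\hat P_t\chi+v-x_{t+1})$. Therefore
$$
\sum_{t=n}^{m-1}\gamma_t(\hat P_t-P)\chi=x_m-x_n+\sum_{t=n}^{m-1}\gamma_t(x_{t+1}-x^*).
$$
If all accumulation points were critical, then $x_t\to x^*$. The right side would tend to zero uniformly over $[n,m)\subset I_k$, a contradiction. $\square$

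### B.6. Proof of Corollary 4.9

For (a), apply (11) with $\nu_t=\hat P_t-P$. For stationary ergodic streams, weak convergence follows from Birkhoff's theorem applied to a countable convergence-determining family. Alterations of density zero do not change the limiting average of a bounded function.

For (b), fix a bounded Lipschitz $\chi$. Weak convergence gives $\max_{I\subset I_k}|\sum_{t\in I}\gamma_t(P_t-P)\chi|\to0$. For each $\epsilon>0$, the bounds in (12) are summable, because
$$
\sum_ke^{-\epsilon^2m_k/4}\le\sum_te^{-\epsilon^2\mu_tN_t/4}<\infty.
$$
Borel–Cantelli gives Condition 4.7 almost surely on a countable convergence-determining family. Then (13) gives it for all bounded Lipschitz functions. $\square$

## C. The Role of the Dimension and the Proximal Parameter

### C.1. Proof of Proposition 5.1

We use the difference of Moreau envelopes, as in Sun and Sun (2023):
$$
F(w)=\min_x\{\phi(x)+\tfrac12\|x-w\|^2\}-\min_x\{h(x)+\tfrac12\|x-w\|^2\}.
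$$
This function has a Lipschitz gradient. If $x\in C$ and $y\in\partial\phi(x)\cap\partial h(x)$, then both minima at $w=x+y$ are attained at $x$. Hence $\nabla F(w)=0$ and $F(w)=f(x)$.

By Bates (1993), the critical values of a $C^{1,1}$ function $\mathbb R^2\to\mathbb R$ form a null set. Adding a dummy variable covers $p=1$. Lemma B.1 now applies, and boundedness excludes its first alternative. $\square$

### C.2. Proof of Theorem 5.2

*Step 1: a closed curve.* Write $\asymp$ for comparability up to positive constants. By Assouad (1983, Section 4), there is a map $A:[0,1]\to\mathbb R^3$ with $\|A(r)-A(r')\|^2\asymp|r-r'|$. Rescaling and the Arzelà–Ascoli theorem give such a map on all of $\mathbb R$.

Its image has Hausdorff dimension two, so after a translation it misses the origin. Then $\|A(r)\|^2\asymp\sqrt{1+r^2}$. Define
$$
\sigma(s)=\frac{A(\tan\pi s)}{\|A(\tan\pi s)\|^2},
$$
extended continuously by zero on $\frac12+\mathbb Z$. With $r=\tan\pi s$ and $r'=\tan\pi s'$,
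$$
\|\sigma(s)-\sigma(s')\|^2=\frac{\|A(r)-A(r')\|^2}{\|A(r)\|^2\|A(r')\|^2}\asymp|\sin\pi(s-s')|.
$$
After scaling, the 1-periodic map $\sigma$ satisfies, for some $\Lambda\ge1$,
$$
|s-s'|\le\|\sigma(s)-\sigma(s')\|^2\le\Lambda|s-s'|\qquad\text{whenever }|s-s'|\le\tfrac12.\tag{15}
$$

*Step 2: the problem.* Fix an integer $J\ge96\Lambda$. For each $k\ge1$, divide $[2^{-k},2^{1-k}]$ into $J$ equal intervals, indexed by $j=0,\dots,J-1$. Let $\chi_{k,j}$ be the tent function of height one supported on the $j$-th interval, with peak at its midpoint $\zeta_{k,j}$. With $\{\cdot\}$ denoting fractional part, put
$$
E(s,\zeta)=\frac18\{s\}+\frac18\sum_{k,j}\chi_{k,j}(\zeta)\,2^{-k}\{2^ks-j/J\}.
$$
At most one tent is nonzero at any $\zeta$. Consequently:

- $E$ is $(J/4)$-Lipschitz in $\zeta$, and is 1-periodic and lower semicontinuous in $s$;
- $E(s,\zeta)-s/4$ is nonincreasing in $s$;
- $E(\cdot,\zeta)$ jumps down by at least $1/8$ at each integer;
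- $E(\cdot,\zeta_{k,j})$ jumps down by at least $2^{-k}/8$ at each point of $2^{-k}(j/J+\mathbb Z)$.

Set $\kappa=1/(16\sqrt\Lambda)$ and $K=\hat\mu/\kappa$, and define
$$
G(x,\xi)=\frac K2\|x\|^2,\qquad
H(x,\zeta)=K\max_s\Big(\langle\sigma(s),x\rangle-\tfrac12\|\sigma(s)\|^2-E(s,\zeta)\Big).
$$
Let $C$ be a closed ball containing the curve in its interior, and let $U$ be a larger open ball. Assumption 4.1 holds. Take $x_0=\sigma(0)$. Let $P_\xi$, $P_{\xi,t}$ and $P_\zeta$ be the point mass at $0$, and let $P_{\zeta,t}$ be the point mass at $\zeta_t$, where $\zeta_t\to0$ is specified in Step 5.

The rule selects $\bar y_t=K\sigma(s_t)$, where $s_t$ is any minimizer of $\frac12\|x_t-\sigma(s)\|^2+E(s,\zeta_t)$. Choose representatives with $|s_{t+1}-s_t|\le1/2$. For all batch sizes,
$$
x_{t+1}=\kappa_tx_t+(1-\kappa_t)\sigma(s_t),\qquad\kappa_t=\frac{\mu_t}{K+\mu_t}\in\Big[\frac1{K+1},\kappa\Big].
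$$
The iterates stay in the convex hull of the curve, which lies in the interior of $C$. Define
$$
d_t=\|\sigma(s_{t+1})-\sigma(s_t)\|,\qquad e_t=\|x_{t+1}-\sigma(s_t)\|,\qquad R_t=d_t^2+e_t^2.
$$
By (15), $|s_{t+1}-s_t|\le R_t$.

*Step 3: a nearby jump forces movement.* Write $E(\cdot)=E(\cdot,\zeta_{t+1})$, and let $0<\lambda\le1$. We claim that $R_t\ge\lambda/J$ whenever $E$ jumps down by at least $\lambda/8$ at a point $u$ with $\lambda/J\le u-s_t\le4\lambda/J$.

This is immediate if $|s_{t+1}-s_t|\ge\lambda/J$. Otherwise $0<u-s_{t+1}<5\lambda/J$, so
$$
E(u)\le E(s_{t+1})+\frac{5\lambda}{4J}-\frac\lambda8.
$$
Minimality of $s_{t+1}$ and (15) give
$$
E(s_{t+1})\le E(u)+\tfrac12\|x_{t+1}-\sigma(u)\|^2\le E(u)+e_t^2+\frac{4\Lambda\lambda}J.
$$
Hence $e_t^2\ge\lambda/8-6\Lambda\lambda/J\ge\lambda/16\ge\lambda/J$, which proves the claim.

*Step 4: criticality limits movement.* Assume that every accumulation point is critical. We show that $\sum_tR_t<\infty$.

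Take any subsequence along which $x_t\to x$, $\sigma(s_t)\to y$ and $\kappa_t\to\kappa_*\in(0,1)$. Since $H(\cdot,\zeta_t)\to h$ uniformly, $Ky\in\partial h(x)$. The point $x'=\kappa_*x+(1-\kappa_*)y$ is also an accumulation point, so $Kx'\in\partial h(x')$. Monotonicity of $\partial h$ gives
$$
0\le\langle x'-y,x'-x\rangle=-\kappa_*(1-\kappa_*)\|x-y\|^2.
$$
Thus $x_t-\sigma(s_t)\to0$. It follows that $e_t\to0$, $d_t\to0$ and $s_{t+1}-s_t\to0$.

By Step 3 with $\lambda=1$, the sequence $s_t$ eventually avoids all intervals $[i-4/J,\,i-1/J]$ with $i\in\mathbb Z$. Its increments are eventually too small to cross them, so $s_t$ is bounded.

If $s_{t+1}\ge s_t$, then (15) gives $s_{t+1}-s_t\ge d_t^2/\Lambda$. If $s_{t+1}<s_t$, comparing the minimizer $s_{t+1}$ with $s_t$ gives
$$
\tfrac12d_t^2-d_te_t\le E(s_t,\zeta_{t+1})-E(s_{t+1},\zeta_{t+1})\le\tfrac14(s_t-s_{t+1})\le\tfrac14d_t^2,
$$
so $d_t\le4e_t$. In both cases,
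$$
s_{t+1}-s_t\ge d_t^2/\Lambda-32e_t^2.\tag{16}
$$
Moreover, $e_{t+1}\le\kappa(e_t+d_t)$. Squaring and summing yields
$$
\sum_{t<T}e_t^2\le2e_0^2+4\kappa^2\sum_{t<T}d_t^2.\tag{17}
$$
Since $128\kappa^2=1/(2\Lambda)$, inequalities (16) and (17) imply
$$
s_T-s_0\ge\frac1{2\Lambda}\sum_{t<T}d_t^2-64e_0^2.
$$
Boundedness of $s_t$ gives $\sum_td_t^2<\infty$, and then (17) gives $\sum_tR_t<\infty$.

*Step 5: the drift.* A *sweep at level $k$* visits the targets $\zeta_{k,0},\dots,\zeta_{k,J-1}$ in order. Starting from $\zeta_0=1$, perform $2^k$ sweeps at level $k$, for $k=1,2,\dots$. At time $t$, move toward the current target by the smaller of $b_t$ and the remaining distance. Every target is reached because $\sum_tb_t=\infty$.

Then $\zeta_t\to0$ and $W_1(P_t,P_{t+1})\le b_t$. If $b_t\equiv1$, level $k$ ends before time $J2^{k+1}$, so $W_1(P_t,P)=\zeta_t\le4J/t$.

Consider one sweep at level $k$, occupying the times $(t_0,t_1]$, and put $\lambda=2^{-k}$. Choose $j$ so that $\lambda(j/J+\mathbb Z)$ meets $[s_{t_0}+2\lambda/J,\ s_{t_0}+3\lambda/J]$. Choose $t\in[t_0,t_1)$ with $\zeta_{t+1}=\zeta_{k,j}$.

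If $|s_t-s_{t_0}|\le\lambda/J$, then Step 3 gives $R_t\ge\lambda/J$. Otherwise $\sum_{t_0\le i<t}R_i\ge|s_t-s_{t_0}|>\lambda/J$. Each sweep at level $k$ therefore contributes at least $2^{-k}/J$, and
$$
\sum_tR_t\ge\sum_{k\ge1}2^k\cdot\frac{2^{-k}}J=\infty.
$$
By Step 4, some accumulation point is not critical. $\square$
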